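# A Sharp Threshold for Bow-Free Causal Models in the Presence of Bows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider describing data by a bow-free acyclic path diagram (BAP) when the linear non-Gaussian structural equation model that generated them has a few bows, i.e., pairs of variables with both a direct effect and latent confounding. We show that among the BAP models containing the true model there is a smallest one, and we construct its graph. The construction corrects a projection proposed by Wang and Drton. We then determine how much causal structure survives when the true graph is random, with $p$ nodes. There is a sharp threshold at $\kappa p/(2\log p)$ bows, where $\kappa=\max_{t>0}t^2/(e^t-1)\approx 0.6476$. Below it, some BAP fits the data exactly and contains almost all true directed edges. At $m>1$ times the threshold, the largest fraction of true directed edges in any BAP that fits tends to $1/m^2$, although a vanishing fraction of the nodes and edges belong to bows.

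## 1. Introduction

Wang and Drton (2020) showed that non-Gaussian data identify the exact graph of a linear structural equation model (SEM) with latent confounding, provided that the graph is bow-free. In a large system, this assumption can at best be expected to hold for most pairs of variables. We ask whether that is enough: if a graph is nearly bow-free, is there a bow-free graph that fits its distribution and contains nearly all of its directed edges? Our main result shows that the answer changes abruptly while bows are still rare, and it locates the change exactly.

### 1.1 Linear structural equation models and graphs

Let $G=(V,E_\to,E_\leftrightarrow)$ be a mixed graph without directed cycles. For $S\subseteq V$, let $\mathrm{pa}(S)$ be the set of nodes with a directed edge into a node of $S$. Let $\mathrm{sib}(S)$ be the set of nodes with a bidirected edge to a node of $S$. A *bow* is a pair with $u\to v$ and $u\leftrightarrow v$, and $G$ is a *BAP* if it has no bows. Two sets of nodes *touch* if they intersect or are joined by a bidirected edge.

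The model $\mathcal M(G)$ consists of the distributions of solutions to
$$Y=BY+\varepsilon .$$
Here $B=(\beta_{v,u})$ has $\beta_{v,u}=0$ unless $u\to v$. The errors are centered with a positive definite covariance matrix, and $\varepsilon_S$ and $\varepsilon_{S'}$ are independent whenever $S$ and $S'$ do not touch. A graph $H$ *fits* a distribution if that distribution lies in $\mathcal M(H)$. The complete bidirected graph fits every distribution in $\mathcal M(G)$, but it makes no causal claims.

### 1.2 Previous work

Nowzohour et al. (2017) study structure learning for Gaussian BAPs. Wang and Drton (2020) recover the exact BAP from non-Gaussian data, and Liu et al. (2021) extend their method to multidirected edges. For graphs with bows, Wang and Drton introduce *irremovable* sets and a *BAP projection*. These are our starting point, and we refer throughout to the arXiv version of their paper.

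Tramontano et al. (2024) characterize generic identifiability of $B$ for a known graph that may have bows. Projections onto ancestral graphs (Richardson and Spirtes, 2002) and arid graphs (Shpitser et al., 2018) also remove bows. They are designed to preserve ordinary and nested Markov constraints, respectively, and do not use non-Gaussianity.

Irremovable sets turn out to be related to *jigsaw percolation* (Brummitt et al., 2015). There, two undirected graphs share a node set, and two clusters merge when both graphs have an edge between them. For independent random graphs on $p$ nodes with edge probabilities $a$ and $b$, Bollobás et al. (2017) show that the threshold for $ab$ has order $1/(p\log p)$. Cooley et al. (2019) show that it is sharp, with constant $1/4$. In our problem, growth must respect the causal order. This changes both the constant and the outcome, and we need a different method to find them.

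### 1.3 Contribution

We first construct a BAP $G^*$, the *bow-free hull* of $G$, whose model is the smallest BAP model containing $\mathcal M(G)$ (Theorem 3). It limits what any method can report if its output is to be a BAP that fits.

We then determine the behavior of $G^*$ for random graphs (Theorem 10). Above the threshold, the causal order splits at a deterministic point. Before that point, almost every structural equation is retained. After it, no node has a directed edge in any BAP that fits. The constant comes from an exact calculation for a family of Yule processes, viewed as a Markov process in the birth rate.

### 1.4 Preliminaries

The *pathweight* of a directed path is the product of its coefficients. We call a distribution in $\mathcal M(G)$ *generic* if it arises from $B$ and $\varepsilon$ with the following properties.

* **(G1)** If some directed path from $u$ to $v$ avoids a set $C$, then the pathweights of all such paths have a nonzero sum.
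* **(G2)** If $f^T\varepsilon$ and $g^T\varepsilon$ are independent, then the supports of $f$ and $g$ do not touch.

Condition (G1) excludes a null set of matrices. Condition (G2) is Assumption 1 of Tramontano et al. (2024), who justify it as a genericity condition.

Generic distributions exist for every $G$. Give each node its own non-Gaussian source. Give each edge $u\leftrightarrow v$ three more, entering $(\varepsilon_u,\varepsilon_v)$ with coefficients $(1,1)$, $(1,2)$ and $(1,3)$, and take all sources independent. Two forms with touching supports then share a source, so they are dependent by the Darmois–Skitovich theorem (Kagan et al., 1973).

We write $[n]=\{1,\dots,n\}$, and *whp* means with probability tending to one as $p\to\infty$.

## 2. Bow-free hulls

### 2.1 Irremovable nodes

For $Z\subseteq V$, let $\mathrm{irr}(Z)$ be the smallest set $S\supseteq Z$ with $\mathrm{pa}(S)\cap\mathrm{sib}(S)\subseteq S$. For a single node, this is the irremovable set of Wang and Drton. Their projection $\bar G$ has $u\leftrightarrow v$ when a bidirected edge joins $\mathrm{irr}(u)$ and $\mathrm{irr}(v)$. The parents of $v$ in $\bar G$ are the nodes of $\mathrm{pa}(\mathrm{irr}(v))$ that are not its siblings in $\bar G$.

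They state that $\mathcal M(G)\subseteq\mathcal M(\bar G)$. The next example shows that this can fail. Their results for bow-free $G$ are not affected.

**Example 1.** Let $G$ have the edges $1\to3$, $2\to3$, $3\to4$, $2\leftrightarrow3$ and $2\leftrightarrow4$. Then $\mathrm{irr}(3)=\{2,3\}$, and the other irremovable sets are singletons. In $\bar G$, node 3 becomes a sibling of 4. Nodes 1 and 4 then have no parents and are not siblings, so $\bar G$ forces $Y_1$ and $Y_4$ to be independent. In $G$, their covariance is $\beta_{4,3}\beta_{3,1}\mathrm{Var}(\varepsilon_1)$.

The edge $3\to4$ is not part of a bow, but the residual of node 3 contains $\varepsilon_2$, which is confounded with $\varepsilon_4$. The definition has to account for such inherited confounding.

**Definition 2.** Define the *core* $R(v)$ recursively along a topological order. Start with $S=\{v\}$. While there is a node $c\in\mathrm{pa}(S)\setminus S$ such that $R(c)$ touches $S$, add $c$ to $S$. The final set is $R(v)$. In the *bow-free hull* $G^*$, the parents of $v$ are $\mathrm{pa}(R(v))\setminus R(v)$, and distinct nodes $u,v$ are siblings if $R(u)$ and $R(v)$ touch in $G$.

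Call $S$ *closed* if no $c\in\mathrm{pa}(S)\setminus S$ has a core that touches $S$. A closed set containing $v$ contains every stage of the construction, so $R(v)$ is the smallest closed set containing $v$. In particular,
$$\mathrm{irr}(v)\subseteq R(v),\qquad\text{and}\qquad c\in R(v)\ \Rightarrow\ R(c)\subseteq R(v). \tag{1}$$
If $G$ is a BAP, then $G^*=G$. In Example 1, $R(4)=\{2,3,4\}$, and $G^*$ consists of $1\to3$, $1\to4$ and a bidirected triangle on $\{2,3,4\}$.

### 2.2 The smallest bow-free model

**Theorem 3.** *The graph $G^*$ is a BAP with $\mathcal M(G)\subseteq\mathcal M(G^*)$. If a BAP $H$ fits one generic distribution of $\mathcal M(G)$, then $H$ contains every bidirected edge of $G^*$, and $\mathcal M(G^*)\subseteq\mathcal M(H)$.*

**Proof.** For any $S\subseteq V$, solving the equations indexed by $S$ gives
$$Y_S=(I-B_{S,S})^{-1}\big(B_{S,P}Y_P+\varepsilon_S\big),\qquad P=\mathrm{pa}(S)\setminus S. \tag{2}$$
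Parents in $G^*$ are ancestors in $G$, so $G^*$ is acyclic. It is bow-free because cores are closed. With $S=R(v)$, equation (2) expresses $Y_v$ through its parents in $G^*$ and an error that is a linear function of $\varepsilon_{R(v)}$. If two sets do not touch in $G^*$, then the unions of their cores do not touch in $G$. The new errors therefore have the required independences.

Now let $Y=\Pi\varepsilon$ be generic, where $\Pi=(I-B)^{-1}$. Suppose $H$ fits with coefficients $D$ and errors $\gamma=(I-D)\Pi\varepsilon$. Let $C_v$ be the parents of $v$ in $H$. Let $S_v$ consist of $v$ and all nodes with a directed path to $v$ in $G$ that avoids $C_v$. Then
$$S_v\cap C_v=\emptyset,\qquad \mathrm{pa}(S_v)\setminus S_v\subseteq C_v.$$

We claim that $\gamma_v$, as a linear form in $\varepsilon$, has support $S_v$. We use induction along a topological order of $H$. For $c\in C_v$, the errors $\gamma_c$ and $\gamma_v$ are independent because $H$ is bow-free. Since $c\in S_c$, condition (G2) shows that $\varepsilon_c$ does not appear in $\gamma_v$. Thus
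$$D_{v,C_v}\Pi_{C_v,C_v}=\Pi_{v,C_v}.$$
This system has a unique solution, since $\Pi_{C_v,C_v}$ is unitriangular in a topological order of $G$. Equation (2) with $S=S_v$ supplies a solution. Hence $\gamma_v$ is the $v$th entry of $(I-B_{S_v,S_v})^{-1}\varepsilon_{S_v}$, and (G1) proves the claim.

By (G2), for $u\ne v$ the sets $S_u$ and $S_v$ can touch only if $u\leftrightarrow v$ in $H$. A second induction along $H$ shows that $S_v$ is closed. Indeed, any $c\in\mathrm{pa}(S_v)\setminus S_v$ lies in $C_v$, so $R(c)\subseteq S_c$, and $S_c$ does not touch $S_v$. It follows that $R(v)\subseteq S_v$ for all $v$, and so $H$ contains the bidirected edges of $G^*$.

Finally, $S_v$ contains the core of each of its nodes. Its parents in $G^*$ therefore lie in $S_v\cup C_v$, and sets $S_u,S_v$ that do not touch in $G$ do not touch in $G^*$. Given any distribution in $\mathcal M(G^*)$, we apply (2) in $G^*$ with $S=S_v$ for each $v$. This represents the distribution in $\mathcal M(H)$. ∎

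## 3. Irremovable sets in random graphs

We next estimate the probability that an irremovable set is large. The proofs for this section are in Appendix A.

### 3.1 Setup

Let $V=[p]$. For each pair $u<v$, include $u\to v$ with probability $a$ and $u\leftrightarrow v$ with probability $b$, all independently. From now on, we assume that
$$p\,ab\log p\to\xi\in(0,\infty),\qquad \max(a,b)\le(\log p)^{-10}. \tag{3}$$
The expected number of bows is then $(1+o(1))\,\xi p/(2\log p)$. Also, $1/a$ and $1/b$ are $O(p/\log^9p)$.

The first lemma separates the two edge types. It adapts the threshold construction of Sellke (1983), in the form used for bootstrap percolation by Janson et al. (2012).

**Lemma 4.** *Fix a nonempty $Z\subseteq V$. We can construct $G$ together with independent variables $J_u\geq 1$, $u\notin Z$, which are independent of the directed edges and satisfy $P(J_u>j)=(1-b)^j$, so that the following holds. Let $A_j$ consist of $Z$ and all nodes with a directed path to $Z$ on which every $u\notin Z$ has $J_u\le j$. Then*
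$$|\mathrm{irr}(Z)|=\min\{j\ge1:|A_j|=j\},$$
*and $|A_j|>j$ for all smaller $j$. Every $u\notin Z$ with $J_u\le|\mathrm{irr}(Z)|$ lies in $\mathrm{sib}(\mathrm{irr}(Z))$.*

The sets $A_j$ can be found by scanning the nodes in decreasing order. If $i$ later nodes lie in $A_j$, then a node outside $Z$ joins $A_j$ with probability
$$q_j(i)=\big(1-(1-b)^j\big)\big(1-(1-a)^i\big). \tag{4}$$
For small $i$ and $j$ this is close to $abij$. A scan of $n$ nodes thus resembles a Yule process with birth rate $nabj$.

### 3.2 A family of Yule processes

Let $\mathcal P$ be a unit-rate Poisson process on $[0,1]\times[0,\infty)$, and fix an integer $z\ge1$. For $t\ge0$, let $N_t(\cdot)$ start at $N_t(0)=z$ and increase by one at each point $(x,y)\in\mathcal P$ with $y\le tN_t(x-)$. This is a Yule process with rate $t$. Its final value $N_t:=N_t(1)$ is nondecreasing in $t$ and in $\mathcal P$. For $z=1$, we have $P(N_t>j)=(1-e^{-t})^j$. Put
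$$\psi_t(d)=\frac{1-e^{-td}}{1-e^{-t}},\qquad d\ge1.$$

**Lemma 5.** *Let $0<t_1<\dots<t_m=s<t$. Given $N_{t_1},\dots,N_{t_m}$, the variable $N_t-z$ is distributed as*
$$\zeta_0+\zeta_1+\dots+\zeta_{N_s-z}.$$
*The terms are independent nonnegative integers, $\zeta_1,\zeta_2,\dots$ are identically distributed, and*
$$E\,\psi_t(d)^{\zeta_1}=\psi_s(d),\qquad E\,\psi_t(d)^{\zeta_0}=e^{z(t-s)(d-1)}.$$
*Unconditionally, $E\,\psi_t(d)^{N_t-z}=e^{zt(d-1)}$.*

Let $\tau\approx1.5936$ be the positive root of $\tau=2(1-e^{-\tau})$, and let
$$\kappa=\frac{\tau^2}{e^\tau-1}=\max_{t>0}\frac{t^2}{e^t-1}.$$

**Lemma 6.** *Let $\delta>0$.*

*(a) There is a constant $K$ such that, for all $z\ge1$ and $\lambda>0$,*
$$P(N_{\lambda j}\ge j\text{ for all integers }1\le j\le\tau/\lambda)\le K^ze^{-(\kappa-\delta)/\lambda}.$$

*(b) For $z=1$ and all small enough $\lambda$,*
$$P(N_{\lambda j}>j\text{ for all integers }j\ge1)\ge e^{-(\kappa+\delta)/\lambda}.$$

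These estimates carry over to the graph. Throughout, let $\ell=\lceil\log^5p\rceil$.

**Corollary 7.** *Fix $\alpha\in(0,1]$ and $\delta>0$, and put $n=\lfloor\alpha p\rfloor$ and $\lambda=nab$. There is a constant $K$ such that, for large $p$:*

*(a) $P(|\mathrm{irr}(Z)|\ge\tau/\lambda)\le K^{|Z|}e^{-(\kappa-\delta)/\lambda}$ for every nonempty $Z\subseteq[n]$.*

*(b) $P(|\mathrm{irr}(n+1)|\ge\ell)\ge e^{-(\kappa+\delta)/\lambda}-\ell^4/n$, provided that $\alpha<1$.*

## 4. The threshold

### 4.1 Collapse of the hull

In Corollary 7, $e^{-\kappa/\lambda}=p^{-\kappa/(\alpha\xi)+o(1)}$. Large irremovable sets should therefore first appear near node $(\kappa/\xi)p$. Cores can be much larger than irremovable sets, because they absorb other cores whole. The first lemma shows that this does not make large cores appear earlier. Both lemmas are proved in Appendix B.

**Lemma 8.** *Let $\alpha\in(0,1]$ with $\alpha<\kappa/\xi$. Put $n=\lfloor\alpha p\rfloor$, $\lambda=nab$ and $k=\lceil\tau/\lambda\rceil$. Then whp $|R(v)|<k$ for all $v\le n$.*

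**Lemma 9.** *Let $\kappa/\xi<\alpha\le1$. Then whp there is a node $v$ such that $\mathrm{irr}(v)$ touches every node, and every $w\ge\alpha p$ is a descendant of $v$.*

**Theorem 10.** *Assume (3), and fix $\alpha\in(0,1]$.*

*(i) If $\alpha<\kappa/\xi$, then whp $|R(v)|=O(\log p)$ for all $v\le\alpha p$. All but $o(p)$ of these nodes have $R(v)=\{v\}$, and so have the same structural equation in $G^*$ as in $G$.*

*(ii) If $\alpha>\kappa/\xi$, then whp every node $w\ge\alpha p$ is a sibling of all other nodes in $G^*$. Such a node has no directed edges in any BAP that fits a generic distribution of $\mathcal M(G)$.*

**Proof.** (i) The first claim is Lemma 8, whose notation we keep. Let $f_v$ be the probability that $R(v)\ne\{v\}$ and that $|R(c)|<k$ for all $c<v$. If $R(v)\neq\{v\}$, then for some $c<v$ there is an edge $c\to v$ and a bidirected edge between $v$ and $R(c)$. Given the subgraph on $[v-1]$, this has probability at most $ab\sum_{c<v}|R(c)|$. Hence, for $v\le n$,
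$$f_v\le\lambda+abk\sum_{c<v}f_c .$$
By induction, $f_v\le\lambda(1+abk)^{v-1}\le\lambda e^{\lambda k}=O(1/\log p)$. Markov's inequality and Lemma 8 give the second claim.

(ii) Take $v$ from Lemma 9. By (1), $R(v)$ touches every node. If $R(c)$ touches every node and $c\to w$, then $c\in R(w)$, and so $R(c)\subseteq R(w)$. The property therefore passes to all descendants of $v$. Each of them is a sibling of every other node in $G^*$. By Theorem 3, the same holds in any BAP that fits, and bow-freeness then excludes directed edges at these nodes. ∎

**Corollary 11.** *Assume (3), and take any generic distribution in $\mathcal M(G)$. The largest fraction of the directed edges of $G$ contained in a BAP that fits this distribution converges in probability to*
$$\min\{1,(\kappa/\xi)^2\}.$$

**Proof.** The fraction of directed edges with both ends in $[\lfloor\alpha p\rfloor]$ tends to $\alpha^2$. Theorem 10(ii) thus gives the upper bound. An edge $c\to v$ of $G$ belongs to $G^*$ unless $c\in R(v)$. For $\alpha<\kappa/\xi$, Theorem 10(i) shows that only $O(p\log p)=o(ap^2)$ edges among the first $\alpha p$ nodes are lost. Since $G^*$ fits, the lower bound follows. ∎

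### 4.2 Practical concerns

With $p/\log p$ expected bows, we have $\xi=2$. Asymptotically, no BAP that fits then contains even 11% of the true directed edges. Yet the fraction of directed edges that belong to a bow is about $b$, which tends to zero.

The loss comes from insisting on a BAP. Under (3), whp every node $u$ has, for each $v\ne u$, a sibling outside $\{v\}\cup\mathrm{sib}(v)$. Indeed, the failure probability is at most $p^2(1-b+b^2)^{p-2}$. Every parent is then a removable ancestor in the sense of Tramontano et al. (2024). Their Theorem 3.8, applied with trivial paths, shows that all of $B$ is generically identifiable given $G$.

The edges retained by $\bar G$ do not reveal the transition. That graph keeps an edge $c\to v$ whenever neither end is the head of a bow, so it keeps a fraction $1-o(1)$ of the directed edges for every $\xi$. By Corollary 11, for $\xi>\kappa$ it whp fits no generic distribution of $\mathcal M(G)$.

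## 5. Discussion

Every linear non-Gaussian SEM on an acyclic mixed graph has a smallest bow-free supermodel. In a random graph, this supermodel is nearly exact until one cluster of logarithmic size forms. That cluster then grows until it is confounded with every node, and all of its descendants inherit the confounding.

Our results concern population distributions, and they do not describe the finite-sample behavior of any algorithm. Since the critical clusters have size of order $\log p$, the limits may be approached slowly. We have not optimized the exponent 10 in (3). Future work might ask how many edges can be recovered when a BAP only has to fit approximately.

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 4

Draw the directed edges and the variables $J_u$, and note that $A_0=Z$. At step $j\ge1$, let $y_j$ be the smallest node of $A_{j-1}$ not chosen before. For each $u\notin Z$ with $J_u\ge j$, declare $u\leftrightarrow y_j$ present if and only if $J_u=j$. Stop at the first $j$ with $|A_j|=j$. Before that time, $|A_j|>j$.

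No pair is declared twice, because $y_j\in Z$ or $J_{y_j}<j$. Given the past, the declarations at each step are independent Bernoulli variables with parameter $b$. Drawing the undeclared pairs independently therefore gives $G$ the correct distribution.

Suppose $y_1,\dots,y_j\in\mathrm{irr}(Z)$. Every node of $A_j\setminus Z$ is a sibling of one of them, so following its path backwards from $Z$ shows that it lies in $\mathrm{irr}(Z)$. By induction, $A_j\subseteq\mathrm{irr}(Z)$ at every step.

When the procedure stops, $A_j=\{y_1,\dots,y_j\}$. Any $u\in\mathrm{pa}(A_j)\setminus A_j$ has $J_u>j$, and so has no sibling in $A_j$. Hence $A_j=\mathrm{irr}(Z)$. The last claim holds because $u\leftrightarrow y_{J_u}$. ∎

### A.2 Proof of Lemma 5

Record the jump times $x_1<\dots<x_r$ of $N_s(\cdot)$, where $r=N_s-z$. Label each jump by the smallest $i$ for which $N_{t_i}(\cdot)$ also jumps. The density of this record is a product of jump rates, which depends only on the sequence of labels, multiplied by
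$$\exp\Big(-s\int_0^1N_s(x)\,dx\Big)=e^{-sz}\prod_{i=1}^re^{-s(1-x_i)}.$$
The labels determine $N_{t_1},\dots,N_{t_m}$. Given the labels, the ages $1-x_i$ are thus an ordered independent sample from the density $se^{-sy}/(1-e^{-s})$ on $[0,1]$. This is a labeled form of the order statistic property of Neuts and Resnick (1971).

Given the record, $N_t(\cdot)-N_s(\cdot)$ is a birth process with rate
$$t\big(N_t(x)-N_s(x)\big)+(t-s)N_s(x).$$
It is therefore a sum of independent processes, one for each individual counted by $N_s$. Each is a rate-$t$ Yule process with immigration at rate $t-s$, started empty and run for the age $y$ of that individual. Its final size is negative binomial, with generating function
$$\omega\mapsto\left(\frac{e^{-ty}}{1-\omega(1-e^{-ty})}\right)^{1-s/t}. \tag{5}$$

Take $\omega=\psi_t(d)$, so that $1-\omega(1-e^{-t})=e^{-td}$. The $z$ initial individuals have age 1, and their total contribution $\zeta_0$ has the stated transform. Every other individual contributes itself and its process, which gives
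$$E\,\omega^{\zeta_1}=\int_0^1\frac{s\,\omega e^{-ty}}{1-e^{-s}}\big(1-\omega(1-e^{-ty})\big)^{s/t-1}dy=\frac{1-e^{-sd}}{1-e^{-s}}.$$
The unconditional formula is the $z$th power of (5) with $s=0$ and $y=1$. ∎

### A.3 Proof of Lemma 6

**(a)** Fix $m$, and put $t_i=\tau i/m$ and $d_i=m/i$ for $i\in[m]$. For $i\ge2$, let
$$\theta_i=\log\frac{\psi_{t_i}(d_{i-1})}{\psi_{t_i}(d_i)}=\log\frac{1-e^{-\tau i/(i-1)}}{1-e^{-\tau}}>0.$$
We compute $E\exp\sum_{i\ge2}\theta_i(N_{t_i}-z)$ by conditioning from $i=m$ downwards.

Since $d_m=1$, the factor with index $m$ is $\psi_{t_m}(d_{m-1})^{N_{t_m}-z}$. By Lemma 5, the conditional expectation of $\psi_{t_i}(d_{i-1})^{N_{t_i}-z}$ is the $z$th power of a constant times $\psi_{t_{i-1}}(d_{i-1})^{N_{t_{i-1}}-z}$. Multiplying by the factor with index $i-1$ gives an expression of the same form. The unconditional formula handles $i=1$. The expectation is thus $K_0^z$, where $K_0$ depends only on $m$.

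On the event in (a), we have $N_{t_i}\ge t_i/\lambda-1$ for all $i$. Markov's inequality bounds its probability by $K^z\exp(-\sum_i\theta_it_i/\lambda)$, where $K$ depends only on $m$. Since $i\theta_i\to\tau/(e^\tau-1)$,
$$\sum_{i=2}^m\theta_it_i=\frac\tau m\sum_{i=2}^m i\theta_i\longrightarrow\kappa\qquad(m\to\infty).$$
Taking $m$ large proves (a).

**(b)** Fix $\rho\in(1,2)$ with $(\rho-1)\kappa<\delta/3$. For $i\in\mathbb Z$, put $t_i=\tau\rho^i$ and $E_i=\{N_{t_i}\ge t_{i+1}/\lambda\}$. The intersection of all $E_i$ implies the event in (b).

The geometric law of $N_{t_i}$ gives $P(E_i)\ge e^{-c_i/\lambda}$, where $c_i=-t_{i+1}\log(1-e^{-t_i})$. These numbers are summable over $\mathbb Z$, so we may fix $m$ with $\sum_{|i|\ge m}c_i<\delta/3$. Increasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorem 20.4). Therefore
$$P\Big(\bigcap_iE_i\Big)\ge e^{-\delta/(3\lambda)}\prod_{i=-m}^{m-1}P(E_{i+1}\mid E_{-m},\dots,E_i). \tag{6}$$

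Apply Lemma 5 with $s=t_i$ and $t=t_{i+1}$, and put $r=\lceil t_{i+1}/\lambda\rceil-1$. The factor with index $i$ in (6) is at least
$$P(\zeta_0\ge1)\,P(\zeta_1+\dots+\zeta_r\ge\rho r).$$
The first probability is a positive constant. By Cramér's theorem (Cerf and Petit, 2011), the second is $\exp(-rI_i+o(r))$, where
$$I_i=\sup_{\omega\ge1}\big(\rho\log\omega-\log E\,\omega^{\zeta_1}\big).$$
By (5), $E\,\omega^{\zeta_1}$ is infinite for $\omega>\sup_d\psi_t(d)$. The endpoint is covered by monotone convergence. Hence
$$I_i=\sup_{d\ge1}\big(\rho\log\psi_{\rho t_i}(d)-\log\psi_{t_i}(d)\big)=\sup_{d\ge1}\int_1^\rho\big(h(ut_id)-h(ut_i)\big)\,du,$$
where $h$ is the derivative of $t\log(1-e^{-t})$. We have
$$h(t)=\log(1-e^{-t})+\frac t{e^t-1},\qquad h'(t)=\frac{2(e^t-1)-te^t}{(e^t-1)^2}.$$
So $h$ increases up to $\tau$ and decreases afterwards. It follows that $I_i=0$ for $i\ge0$, and
$$\sum_{i<0}t_{i+1}I_i\le\rho\int_0^\tau\big(h(\tau)-h(t)\big)\,dt=\rho\kappa.$$
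Substituting in (6) proves (b) for small $\lambda$. ∎

### A.4 Proof of Corollary 7

Use Lemma 4 with the given $Z$ in (a), and with $Z=\{n+1\}$ in (b). Put $z=|Z|$ and scan $u=n,\dots,1$. The events $\{u\in A_j\}$ are nested in $j$. Their joint conditional law is therefore obtained by comparing a single uniform variable with the probabilities (4).

Cut $[0,1]$ into $n$ equal strips, one for each step of the scan. Let $y_u$ be the height of the lowest point of $\mathcal P$ in the strip of $u$, and use $1-e^{-y_u/n}$ as the uniform variable. Then $u\notin Z$ joins $A_j$ exactly when
$$y_u\le-n\log(1-q_j(i)),$$
where $i$ is the number of later nodes in $A_j$. For any fixed $\eta>0$ and large $p$, condition (3) places the right side between $(1-\eta)\lambda ji$ and $(1+\eta)\lambda ji$ for all $i,j\le\ell$.

**(a)** Induction over the strips gives $\min(|A_j|,\ell)\le N_{(1+\eta)\lambda j}$ for $j\le\ell$. Indeed, suppose that $z$ plus the number of nodes added so far equals the current Yule value and is less than $\ell$. If $u$ joins, then the lowest point of its strip makes the Yule process jump.

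If $|\mathrm{irr}(Z)|\ge\tau/\lambda$, then $|A_j|\ge j$ for all $j\le\tau/\lambda$. Since $\tau/\lambda\le\ell$, Lemma 6(a) applies with $(1+\eta)\lambda$ in place of $\lambda$. Using it with $\delta/2$ and small $\eta$ proves the claim.

**(b)** Except with probability at most $\ell^4/n$, no strip has two points of height at most $\ell^2$. In that case, for $j\le\ell$, the process $\min(N_{(1-\eta)\lambda j}(\cdot),\ell)$ jumps at most once per strip. The same induction then gives $|A_j|\ge\min(N_{(1-\eta)\lambda j},\ell)$. On the event of Lemma 6(b) for $(1-\eta)\lambda$, we thus have $|A_j|>j$ for all $j<\ell$, so that $|\mathrm{irr}(n+1)|\ge\ell$. Again take $\delta/2$ and small $\eta$. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 8

We work in the subgraph on $[n]$. Note that $k=\Theta(\log p)$ and $\lambda k=O(1)$. The idea is to show that a large core contains a large irremovable set generated by few nodes, and then to apply Corollary 7(a).

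**Step 1: a set of intermediate size.** By (1), we may build each core by *absorptions*, which replace $S$ by $S\cup R(c)$ when $c\in\mathrm{pa}(S)\setminus S$ and $R(c)$ touches $S$. Suppose that $v$ is the first node with $|R(v)|\ge k$. As in Aizenman and Lebowitz (1988), stop its construction as soon as the size reaches $k$.

The resulting set $W$ has size $w\in[k,2k)$. Each $u\in W\setminus\{v\}$ has $R(u)\subseteq W$ and has a child in $W$. Call $u\in W$ *active* if $R(u)\ne\{u\}$, and let $Z$ be the set of active nodes.

Partition $W$ into singleton blocks. Go through the active nodes in increasing order, and through the absorptions of each, ending with those that produce $W$. If $S$ and $R(c)$ lie in different blocks, merge the two blocks. Record a directed edge from $c$ into $S$ and a bidirected edge between $R(c)$ and $S$. The latter exists because the two sets are disjoint and touch.

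By induction, the current set $S$ and each completed core always lie within one block. At the end, $W$ is a single block, and the recorded edges form spanning trees $T_\to$ and $T_\leftrightarrow$ of $W$.

The block containing $S$ always has an active node, so every block without active nodes is a singleton. Call a merge *ordinary* if it adds such a singleton. Call it *special* otherwise, in which case both blocks contain active nodes.

**Step 2: there are few active nodes.** Fix $\eta\in(0,1)$. We show that whp every set $W$ obtained in Step 1 has $|Z|\le\eta k$.

Following Bollobás et al. (2017), we count pairs of spanning trees. The order of the nodes determines the orientation of directed edges. By Cayley's formula, the expected number of triples $(W,T_\to,T_\leftrightarrow)$ present in the graph, with $k\le w<2k$, is
$$\sum_w\binom nw w^{2w-4}(ab)^{w-1}\le\sum_w en\,(e\lambda w)^{w-1}\le e^{O(k)}. \tag{7}$$
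Let $r=\lceil\eta'k\rceil$ for a small constant $\eta'>0$. The implied constants in this step do not depend on $\eta'$. We will use the bound $\binom{w^2}{m}\le e^ww^m$.

Requiring $r$ further edges of one type within $W$ multiplies (7) by at most $(4k^2\max(a,b))^r\le k^{-r}$. The number of pairs of trees that share at least $r$ pairs of nodes is at most
$$w^{w-2}\,2^w\binom{w^2}{w-1-r}\le w^{2w-4}e^{O(k)}k^{-r}.$$
Since $e^{O(k)}k^{-r}\to0$, whp every such $W$ has fewer than $r$ non-tree edges of each type, and fewer than $3r$ bows.

For $u\in Z$, let $c(u)$ be the node used in its first absorption. Then $c(u)\to u$, and this pair is a bow if $c(u)$ is inactive. From these $|Z|$ edges, delete the following:

* the edges with $c(u)$ inactive, of which there are fewer than $3r$;
* the edges outside $T_\to$, of which there are fewer than $r$;
* all but one of the edges leaving each node.

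The last deletion removes fewer than $r$ edges, because $W$ spans fewer than $w-1+r$ directed edges and each node other than $v$ has a child in $W$. The remaining edges partition $Z$ into $q\le5r$ directed paths of $T_\to$.

A directed path is determined by its set of nodes. For given $W$, $Z$ and $q$, the number of possible trees $T_\to$ is therefore at most
$$\frac{q^{|Z|}}{q!}\binom{w^2}{w-1-|Z|+q}\le e^{2w}\,w^{w-1}\Big(\frac qw\Big)^{|Z|},$$
where we used $w^q/q!\le e^w$. Sum over $q\le5r$ and over $Z\subseteq W$ with $|Z|>\eta k$. The expected number of such triples is at most $e^{O(k)}(5r/k)^{\eta k}$. This tends to zero if $\eta'$ is small enough.

**Step 3: few active nodes do not suffice.** For a block $Q$ that contains active nodes, let $Z_Q=Z\cap Q$. Let $L_Q$ be the set of edges recorded in the special merges that built $Q$. It has $|Z_Q|-1$ edges of each type. Write $\mathrm{irr}_L$ for irremovable sets in the graph with the edges of $L$ deleted.

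An ordinary merge adds a node that is both a parent and a sibling of the block, through edges outside $L_W$. Consequently,
$$Q\subseteq\mathrm{irr}_L(Z_Q)\qquad\text{for every }L\subseteq L_W. \tag{8}$$
Let $Q$ be the first block, in order of creation, with $|\mathrm{irr}_{L_Q}(Z_Q)|\ge k$. It exists because $W$ qualifies.

If $|Z_Q|=1$, then a single node has an irremovable set of size at least $k$. Otherwise, $Q$ was created by a special merge, since ordinary merges change neither $Z_Q$ nor $L_Q$. Let $Z_1$ and $Z_2$ be the active nodes of the two merged blocks. Put $L=L_Q$ and $m=|Z_Q|-1\le\eta k$. By (8) and the choice of $Q$, the following holds in the graph with $L$ deleted:
$$\begin{gathered}|\mathrm{irr}(Z_1)|<k,\qquad|\mathrm{irr}(Z_2)|<k,\qquad|\mathrm{irr}(Z_1\cup Z_2)|\ge k,\\ \text{all endpoints of }L\text{ lie in }\mathrm{irr}(Z_1)\cup\mathrm{irr}(Z_2).\end{gathered} \tag{9}$$

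We take a union bound over deterministic choices of $Z_1$, $Z_2$ and $L$. The graph with $L$ deleted is independent of the status of $L$, and it has the law of the original graph conditioned on all edges of $L$ being absent. Also, $(1-a)(1-b)\ge1/2$ for large $p$. The probability that $L$ is present and that (9) holds after its deletion is thus at most
$$(2ab)^m\,P\big((9)\text{ holds in the original graph}\big).$$

For a given graph and given $Z_1,Z_2$, at most $\binom{2k^2}{m}^2$ sets $L$ satisfy (9). None does unless $|\mathrm{irr}(Z_1\cup Z_2)|\ge k$. Let $m=0$ cover the case $|Z_Q|=1$. By Corollary 7(a), the total probability is at most
$$\sum_{m\le\eta k}\binom n{m+1}2^{m+1}\binom{2k^2}m^2(2ab)^mK^{m+1}e^{-(\kappa-\delta)/\lambda}\le2Kn\,e^{-(\kappa-\delta)/\lambda}\sum_{m\le\eta k}\frac{(16K\lambda k^4)^m}{(m!)^3}.$$

Since $\lambda\log p\to\alpha\xi<\kappa$, we can fix $\delta,\sigma>0$ such that $ne^{-(\kappa-\delta)/\lambda}\le p^{-\sigma}$ for large $p$. This also fixes $K$. Choose a constant $K'\ge1$ with $16K\lambda k^4\le(K'k)^3$. The last sum is then at most
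$$(k+1)(eK'/\eta)^{3\eta k}.$$
As $k=O(\log p)$, this is at most $p^{\sigma/2}$ when $\eta$ is small enough. Using this $\eta$ in Step 2 completes the proof. ∎

### B.2 Proof of Lemma 9

Fix $\kappa/\xi<\alpha_0<\alpha_1<\alpha_2<\alpha$, and put $n=\lfloor\alpha_0p\rfloor$.

**Step 1: some irremovable set reaches size $\ell$.** We use repeated trials, as in Bollobás et al. (2017). Each trial takes a new node $v\in(\alpha_1p,\alpha_2p]$, together with the $n$ smallest nodes up to $\alpha_1p$ that have not been discarded. It computes $\mathrm{irr}(v)$ in the induced subgraph. The trial succeeds if this set has at least $\ell$ nodes. Otherwise, the nodes of the set are discarded.

The event that a trial produces a given set depends only on pairs that meet that set. Each trial therefore sees a fresh random graph. By Corollary 7(b), it succeeds with probability at least $p^{-1+\sigma}$ for some $\sigma>0$. There is room for $\Omega(p/\ell)$ trials, so whp one succeeds. Irremovable sets can only grow on passing to the full graph. Hence whp some $v\in(\alpha_1p,\alpha_2p]$ has $|\mathrm{irr}(v)|\ge\ell$.

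**Step 2: such a set touches every node.** We use a simple fact about birth chains. Suppose the expected time to pass a given level is at most $\mu=O(p/\log^3p)$. From any intermediate state, the chain then passes the level within $\lceil2\mu\rceil$ steps with probability at least $1/2$. It thus fails to do so in $\Omega(p)$ steps with probability at most $2^{-\Omega(\log^3p)}$.

Fix $v\in(\alpha_1p,\alpha_2p]$, and apply Lemma 4 with $Z=\{v\}$. Let $j^*=\lceil3\log p/b\rceil$ and $\ell\le j\le j^*$. During the scan, the size of $A_j$ is a birth chain with step probabilities
$$q_j(i)\ge\frac{bj}{1+bj}\cdot\frac{ai}{1+ai}.$$
By (3), its expected time to exceed $j$ is at most
$$\Big(1+\frac1{bj}\Big)\Big(j+\frac{1+\log j}{a}\Big)=O(p/\log^3p).$$
In addition, $P(\max_uJ_u>j^*)\le p^{-2}$. So, with probability $1-O(p^{-2})$, we have $|A_j|>j$ for all $j\in[\ell,j^*]$ and $J_u\le j^*$ for all $u$.

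On this event, Lemma 4 shows that either $|\mathrm{irr}(v)|<\ell$ or $\mathrm{irr}(v)$ touches every node. A union bound gives this alternative for all $v\in(\alpha_1p,\alpha_2p]$ at once, including the node found in Step 1.

**Step 3: descendants.** Fix $v\le\alpha_2p$, and scan the nodes between $v$ and $\alpha p$ in increasing order. The number of descendants found, counting $v$, is a birth chain with step probabilities $1-(1-a)^i\ge ai/(1+ai)$. Its expected time to reach $\lceil3\log p/a\rceil$ is $O(\log p/a)=O(p/\log^8p)$. By the fact in Step 2, it reaches this level except with probability $2^{-\Omega(\log^3p)}$.

A given $w\ge\alpha p$ then has a parent among these nodes, except with probability at most $p^{-3}$. A union bound over $v$ and $w$ shows that whp every $w\ge\alpha p$ is a descendant of every $v\le\alpha_2p$. ∎
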